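# Domains of attraction and universal confidence sets for rumor source detection on increasing trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fuchs and Yu computed the limiting detection probability of the rumor center for the simple families of increasing trees that can be grown node by node. We show that these families are the only non-degenerate attractors among all simple families. For arbitrary degree weights, if the probability that the third node is a child of the root tends to a limit below one, then every fixed initial segment of the tree converges to that of a grown family. This happens if and only if the weight generating function $\phi$ has positive radius of convergence, diverges there, and $\phi'^2/(\phi\phi'')$ has a positive limit there. Under this real-variable condition alone, we find the asymptotic number of trees and the limiting detection probability. We do the same for the unordered rumor center, which answers a question of Fuchs and Yu. Moreover, for every simple family, the $K$ most central nodes miss the source with asymptotic probability at most $C/K$, where $C$ is an absolute constant. The order $1/K$ is optimal for the worst family. The bound holds for all tree sizes, and for arbitrary prescribed out-degrees, if no node has out-degree one.

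## 1 Introduction and Results

Shah and Zaman [16, 17] turned the search for the origin of a rumor into a problem about random trees. They proposed the rumor center as an estimator and showed that it is correct with positive probability on regular trees of degree at least three and on a large class of random trees. Fuchs and Yu [13] computed the limit of this probability for $d$-ary increasing trees, recursive trees and generalized plane-oriented recursive trees (PORTs).

These models belong to the much larger class of simple families of increasing trees, introduced by Bergeron, Flajolet and Salvy [4]. Panholzer and Prodinger [14] proved that they are the only members which arise from a natural tree evolution process. For a general simple family, there is neither such a process nor an explicit generating function. This leaves two questions.

- **How typical are the three grown families?** The enumeration and several limit laws are known when the out-degrees are bounded [4]. Families with unbounded out-degrees have, as far as we know, been treated one at a time by computing singular expansions; see [4, 10]. The work of Durant and Wagner [11] on the centroid again concerns the grown families.

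- **Can the source be located in the other families?** Bubeck, Devroye and Lugosi [7] showed that, for uniform and preferential attachment, a set of bounded size contains the root with probability close to one. Sharper bounds for specific models are in [2, 8, 9], and Banerjee and Bhamidi [3] treated a class of attachment functions. All these results rely on a growth rule, and their constants depend on it.

We answer both questions. First, we fix some notation.

**Simple Families of Increasing Trees.** An increasing tree of size $n$ is a rooted ordered tree labeled by $1,\dots,n$, with labels increasing away from the root. The root is the source. The subtrees of its children are its *branches*.

Let $(\phi_i)_{i\ge0}$ be non-negative weights with $\phi_0>0$ and $\phi_i>0$ for some $i\ge2$. A tree with out-degrees $d_1,\dots,d_n$ has weight $\prod_v\phi_{d_v}$. We write $\tau_n$ for the total weight of the trees of size $n$, and $T_n$ for a tree chosen with probability proportional to its weight. Set
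$$\phi(t)=\sum_{i\ge0}\phi_it^i,\qquad \tau(z)=\sum_{n\ge1}\tau_n\frac{z^n}{n!},$$
so that $\tau'=\phi(\tau)$ as formal power series. Let $t_*\in[0,\infty]$ be the radius of convergence of $\phi$, and let $q=\gcd\{i:\phi_i>0\}$. For large $n$, we have $\tau_n>0$ exactly when $n\equiv1\pmod q$. All limits are taken along such $n$.

The grown families are conveniently indexed by
$$\theta\in\Theta:=(0,1]\cup\{d/(d-1):d\ge2\}.$$
In the *grown tree with parameter $\theta$*, node $m+1$ becomes a child of node $v\le m$ with probability
$$\frac{\theta+(1-\theta)c_v}{\theta+m-1},\tag{1.1}$$
where $c_v$ is the current number of children of $v$. The value $\theta=d/(d-1)$ gives $d$-ary trees, $\theta=1$ gives recursive trees, and $\theta=1-1/r$ gives generalized PORTs with parameter $r>1$.

**Source Estimators.** An estimator sees the tree without its root, order and labels. Formally, the nodes carry uniformly random names. The estimator may be randomized and may know the weights.

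The rumor center of a tree $\Gamma$ maximizes the number $R(v,\Gamma)$ of increasing labelings of $\Gamma$ rooted at $v$. Let $C_n$ be the event that the source is the unique rumor center. By [16] (see also [13, Theorem 1.4]), $C_n$ occurs if and only if all branches have size less than $n/2$.

The *unordered rumor center* of [13] maximizes the number $S(v,\Gamma)$ of such labelings up to isomorphism. Let $C_n^*$ be the event that the source is the unique maximizer.

Finally, let $\psi(v)$ be the size of the largest component of $\Gamma-v$. As in [7], $H_K$ denotes a set of $K$ nodes with the smallest values of $\psi$, with ties broken arbitrarily. If $K\ge n$, then $H_K$ contains all nodes.

**Results.** Let $p_n$ be the probability that node $3$ is a child of the root in $T_n$. Our first result shows that this single number governs the whole tree.

**Theorem 1.1.** *For every simple family and every $\theta\in(0,\infty)$, the following are equivalent.*

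*(a) $p_n\to1/(1+\theta)$.*

*(b) $t_*>0$ and, as $t\uparrow t_*$,*
$$\phi(t)\to\infty\qquad\text{and}\qquad\frac{\phi'(t)^2}{\phi(t)\phi''(t)}\to\theta.$$

*(c) $\tau_n\sim(n-1)!\,\rho^{-n}n^{\theta-1}\ell(n)$ for some $\rho\in(0,\infty)$ and some slowly varying function $\ell$.*

*(d) $\theta\in\Theta$ and, for every $m$, the unordered labeled tree formed by the nodes $1,\dots,m$ of $T_n$ converges in distribution to the grown tree of size $m$ with parameter $\theta$.*

*If these statements hold, then*
$$\tau_n\sim\frac{q\,(n-1)!}{\Gamma(\theta)\,\rho^{\,n-1}}\cdot\frac{\phi(x_n)}{n},\qquad\text{where}\quad\rho=\int_0^{t_*}\frac{dt}{\phi(t)},\quad\int_{x_n}^{t_*}\frac{dt}{\phi(t)}=\frac\rho n.\tag{1.2}$$
*Moreover, whenever $p_n$ converges, either its limit is $1$ or (a)–(d) hold for some $\theta\in\Theta$.*

If (a)–(d) hold, we say that the family is *attracted to $\theta$*. Polynomials of degree $d$ are attracted to $d/(d-1)$, and for them (1.2) is due to [4].

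Condition (b) resembles the von Mises condition of extreme value theory, with the three grown families in the role of the three extreme value laws. It only involves $\phi$ on the real axis. No analytic continuation of $\phi$ and no regularity of the individual weights is assumed.

**Theorem 1.2.** *(a) If the family is attracted to $\theta$, then the ranked branch sizes of $T_n$, divided by $n$, converge coordinatewise in distribution to the Poisson–Dirichlet law $\mathrm{PD}(1-\theta,\theta)$. Moreover,*
$$\lim_{n\to\infty}P(C_n)=k_\theta:=\frac{\theta\,2^{1-\theta}-1}{\theta-1},\qquad k_1:=1-\ln2.$$

*(b) If $p_n\to1$, then $P(C_n)\to1$.*

*(c) If the family is attracted to $\theta$, then also $P(C_n^*)\to k_\theta$.*

The numbers $k_\theta$ are the constants found in [13] for the grown families. For recursive trees, part (c) answers the question in [13, Remark 5.6]: the unordered rumor center also succeeds with limiting probability $1-\ln2$.

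**Example 1.3.** Consider uniformly random increasing trees with out-degrees in a set $\mathcal D\ni0$, so that $\phi(t)=\sum_{i\in\mathcal D}t^i$. Suppose that $\#(\mathcal D\cap[0,x])$ is regularly varying with index $\beta\in(0,1]$. Karamata's theorem [6] gives condition (b) of Theorem 1.1 with $\theta=\beta/(1+\beta)$.

If $\mathcal D$ consists of $0$ and the primes, then $P(C_n)\to2-\sqrt2$. If $\mathcal D$ consists of the squares, then $P(C_n)\to\frac32-2^{-1/3}$ and
$$\tau_n\sim\frac{(n-1)!}{\Gamma(1/3)\,\rho^{\,n-1}}\Big(\frac{\pi}{6\rho}\Big)^{1/3}n^{-2/3}.$$
In both cases, the unit circle is a natural boundary of $\phi$.

**Remark 1.4.** In general, $P(C_n)$ need not converge. Let the positive out-degrees be $D_1<D_2<\cdots$ with $D_{j+1}>2D_j+1$, and choose each $\phi_{D_j}$ very large in terms of the earlier weights. With probability tending to one, the tree of size $D_j+1$ is a star, and the tree of size $2D_j+1$ has two internal nodes. So $P(C_n)$ has the limit points $1$ and $0$. We do not characterize the weights with $p_n\to1$, and we do not claim that convergence of $P(C_n)$ alone implies attraction.

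Even such irregular families allow the source to be located.

**Theorem 1.5.** *There is an absolute constant $C$ such that the following holds for all $K\ge1$.*

*(a) Prescribe any feasible multiset of out-degrees which does not contain $1$. For a uniformly random increasing tree with these out-degrees,*
$$P(\text{source}\notin H_K)\le C/K.$$
*In particular, this holds for every simple family with $\phi_1=0$ and every $n$ with $\tau_n>0$.*

*(b) For every simple family,*
$$\limsup_{n\to\infty}P(\text{source}\notin H_K)\le C/K.$$

Some restriction on out-degree one is needed in (a), since the source of a path has the largest value of $\psi$. The idea of proving bounds that are uniform over all degree sequences comes from work on uniformly random trees, such as [1].

The order $1/K$ cannot be improved, even by an estimator that knows the weights.

**Theorem 1.6.** *There are a simple family with $\phi_1=0$ and a constant $c>0$ such that, for every $K\ge 1$ and every sequence of estimators returning $K$ nodes,*
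$$\limsup_{n\to\infty}P(\text{the source is not returned})\ge c/K.$$

Thus, over all simple families, the minimax size of a confidence set with asymptotic error at most $\varepsilon$ is of exact order $1/\varepsilon$ as $\varepsilon\to0$.

The paper is organized as follows. In Section 2, we prove Theorem 1.1. The main step is to show that the differential equation continues $\tau$ analytically beyond its circle of convergence, even if $\phi$ has no continuation. Section 3 contains the proof of parts (a) and (b) of Theorem 1.2. Sections 4 and 5 are combinatorial and prove Theorems 1.5 and 1.6. In Section 6, we treat the unordered rumor center.

## 2 Families Attracted to a Grown Family

In this section, we prove Theorem 1.1. Set
$$F=\tau'=\phi(\tau),\qquad A=F'/F=\phi'(\tau).$$
Then
$$F''=A'F+AF',\qquad\frac{A'}{A^2}=\frac{\phi\,\phi''}{\phi'^2}\circ\tau.\tag{2.1}$$

If $t_*>0$, then $\rho=\int_0^{t_*}dt/\phi(t)$ is finite. On $[0,\rho)$, the solution of $\tau'=\phi(\tau)$ is the inverse of $t\mapsto\int_0^tds/\phi(s)$. By Pringsheim's theorem, the series $\tau$ converges for $|z|<\rho$. It cannot converge beyond $\rho$, since $\tau(\rho-)=t_*$ and all coefficients in $\tau'=\phi(\tau)$ are non-negative. If $t_*=0$, the radius of $\tau$ is $\rho:=0$, because $F$ dominates $\phi(\phi_0z)$ coefficientwise. Also, $\tau(\zeta z)=\zeta\tau(z)$ whenever $\zeta^q=1$.

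Let $U$ be an unordered increasing tree of size $m$ with out-degrees $c_1,\dots,c_m$. The total weight of the trees of size $n$ whose first $m$ nodes form $U$ is
$$(n-m)!\,[z^{n-m}]\prod_{v=1}^m\phi^{(c_v)}(\tau(z)).\tag{2.2}$$
Indeed, if $v$ has out-degree $i$, its $c_v$ children in $U$ can be placed in $i(i-1)\cdots(i-c_v+1)$ ways. The remaining places carry increasing trees with labels larger than $m$. For $m=3$, this gives
$$p_n=\frac{[z^{n-3}]A'F}{[z^{n-3}]F''},\qquad1-p_n=\frac{[z^{n-3}]AF'}{[z^{n-3}]F''}.\tag{2.3}$$

**Lemma 2.1.** *Suppose that $t_*>0$ and $\phi(t_*-)=\infty$, and let $t\uparrow t_*$. If $\phi$ is a polynomial of degree $d$, then $t\phi'/\phi\to d$ and $\phi\phi''/\phi'^2\to(d-1)/d$. Otherwise, $t\phi'/\phi\to\infty$ and $\liminf\phi\phi''/\phi'^2\ge1$.*

*Proof.* The polynomial case is clear. The Cauchy–Schwarz inequality gives $(t\phi')^2\le\phi\,(t^2\phi''+t\phi')$. Hence $t\phi'/\phi$ is non-decreasing, and
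$$\phi\phi''/\phi'^2\ge1-\phi/(t\phi').$$
If $t\phi'/\phi$ is bounded by $c$, then $\phi(t)=O(t^c)$ as $t\uparrow t_*$. This forces $t_*=\infty$ and $\phi$ to be a polynomial. ∎

**Lemma 2.2.** *If $p_n\to p<1$, then $t_*>0$, $\phi(t_*-)=\infty$ and $\phi\phi''/\phi'^2\to p/(1-p)$ as $t\uparrow t_*$.*

*Proof.* Put $G=F'$. Since $G=AF$, we have $A\le G/\phi_0$ coefficientwise. So by (2.3), there are a constant $c$ and a polynomial $Q$ with non-negative coefficients such that $G'\le cG^2+Q$ coefficientwise. The truncation $G_M$ of $G$ at degree $M$ then satisfies
$$G_M'\le cG_M^2+Q\qquad\text{on }[0,\infty).\tag{2.4}$$

Suppose that the series $F$ converges at $\rho$. This includes the case $\rho=0$. By (2.4), we have $(\ln(1+G_M))'\le cG_M+Q$. Integrating over $[0,\rho]$ shows that $G_M(\rho)$ is bounded in $M$. Now compare $G_M$ with the solution of $y'=cy^2+Q$ started at $\rho$ from this bound. It follows that $G_M(\rho+\eta)$ is bounded in $M$ for some $\eta>0$. This contradicts the fact that $\rho$ is the radius of convergence.

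Hence $\rho>0$ and $\phi(t_*-)=F(\rho-)=\infty$. So $F''(\rho-)=\infty$ as well, and (2.3) implies that $A'F/F''\to p$ as $z\uparrow\rho$. Since $F''=(A'+A^2)F$, the claim follows from (2.1). ∎

The next lemma is Cauchy's method of majorants. A comparison of this kind is used in [4] to locate the dominant singularities of $\tau$. We will apply it at all distances from the singularity.

**Lemma 2.3.** *Let $|z_0|<\rho$ and $0\le x<\rho$, and suppose that $|\tau(z_0)|\le\tau(x)$. Then $\tau$ extends analytically to the disc $|z-z_0|<\rho-x$, where*
$$|\tau(z)|\le\tau(x+|z-z_0|).$$

*Proof.* We have $\tau^{(k)}=P_k(\tau)$, where $P_0(t)=t$ and $P_{k+1}=\phi P_k'$. Each $P_k$ has non-negative coefficients, so $|\tau^{(k)}(z_0)|\le\tau^{(k)}(x)$. Now compare the Taylor series at $z_0$ and at $x$. ∎

If two such discs intersect, their intersection meets the segment between their centers, which lies in $|z|<\rho$. Hence all these extensions agree. Let $\Omega$ be the union of all such discs. On $\Omega$, the function $\tau$ is analytic and $|\tau|<t_*$.

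**Proposition 2.4.** *Assume (b) of Theorem 1.1.*

*(i) As $\lambda\downarrow0$, locally uniformly in $\operatorname{Re}w>0$,*
$$\frac{F(\rho-\lambda w)}{F(\rho-\lambda)}\to w^{-\theta}.\tag{2.5}$$

*(ii) There are $c_1,\lambda_0>0$ and $\omega_1\in(\pi/2,\pi)$ such that, for $0<\lambda\le\lambda_0$ and $|\omega|\le\omega_1$,*
$$\rho-\lambda e^{i\omega}\in\Omega\qquad\text{and}\qquad|\tau(\rho-\lambda e^{i\omega})|\le\tau(\rho-c_1\lambda).\tag{2.6}$$

*(iii) $\Omega$ contains every point $\rho\zeta$ with $|\zeta|=1$ and $\zeta^q\ne1$.*

*Proof.* (i) The function $A=(\ln F)'$ is increasing on $[0,\rho)$ and $F(\rho-)=\infty$. Hence $A(\rho-)=\infty$. By (2.1), $(1/A)'\to-1/\theta$, and therefore
$$A(\rho-\lambda)\sim\theta/\lambda.$$
Integration gives (2.5) for real $w>0$. Since $|F(z)|\le F(|z|)$, the ratios in (2.5) are locally bounded in $\operatorname{Re}w>0$. Vitali's theorem proves (i).

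(ii) Put $t_\lambda=\tau(\rho-\lambda)$ and $b_\lambda=\lambda F(\rho-\lambda)$. Integrating (2.5) gives, locally uniformly in $\operatorname{Re}w>0$,
$$\tau(\rho-\lambda w)=t_\lambda-b_\lambda\big(h(w)+o(1)\big),\qquad h(w)=\int_1^ws^{-\theta}ds.\tag{2.7}$$
Observe that
$$\frac{b_\lambda}{t_\lambda}=\lambda A(\rho-\lambda)\,\frac{\phi(t_\lambda)}{t_\lambda\phi'(t_\lambda)}.$$
We claim that there is a $c\in(0,1)$ such that, for each $\omega_0<\pi/2$ and all sufficiently small $\lambda$,
$$|\tau(\rho-\lambda e^{i\omega})|\le\tau(\rho-c\lambda)\qquad(|\omega|\le\omega_0).\tag{2.8}$$
It is essential that $c$ does not depend on $\omega_0$.

If $\phi$ is a polynomial, Lemma 2.1 gives $\theta>1$ and $b_\lambda/t_\lambda\to\theta-1$. Then (2.7) reads $\tau(\rho-\lambda w)/t_\lambda\to w^{1-\theta}$, so any $c<1$ will do.

Otherwise, Lemma 2.1 gives $\theta\le1$ and $b_\lambda/t_\lambda\to0$. Then
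$$|\tau(\rho-\lambda w)|=t_\lambda-b_\lambda\big(\operatorname{Re}h(w)+o(1)\big).$$
So it suffices that $h(c)<\operatorname{Re}h(e^{i\omega})$ for all $|\omega|\le\pi/2$. For $\theta=1$, this says $\ln c<0$. For $\theta<1$, it says $c^{1-\theta}<\cos((1-\theta)\pi/2)$, which holds for small $c$ because $\theta>0$. This proves (2.8).

Now take $\omega_0=\pi/2-c/4$ and $\omega_1=\pi/2+c/4$. Each point $\rho-\lambda e^{i\omega}$ with $|\omega|\le\omega_1$ lies within distance $c\lambda/2$ of a point covered by (2.8). For small $\lambda$, the latter point lies in $|z|<\rho$. Lemma 2.3 gives (2.6) with $c_1=c/2$.

(iii) We have $\tau_1>0$, and $\tau_{i+1}>0$ whenever $\phi_i>0$. Hence $|\tau(\rho\zeta/2)|<\tau(\rho/2)$. So Lemma 2.3 applies at $z_0=\rho\zeta/2$ with some $x<\rho/2$, and the resulting disc contains $\rho\zeta$. ∎

We can now extract coefficients with a Hankel contour, as in [12, Chapter VI].

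**Lemma 2.5.** *Assume (b) of Theorem 1.1. Let $H$ be a power series with non-negative coefficients and radius at least $t_*$, whose exponents all lie in one residue class modulo $q$. Put $M=H(\tau)$. Suppose that $M(\rho-\lambda)/b(\lambda)\to\kappa\in[0,\infty)$, where $b$ is regularly varying at $0$ with index $-\gamma<0$. Then, for $j\to\infty$ in that residue class,*
$$[z^j]M(z)=\Big(\frac{q\kappa}{\Gamma(\gamma)}+o(1)\Big)\frac{b(\rho/j)}{j\rho^{\,j}}.$$

*Proof.* The function $M$ is analytic on $\Omega$. By (2.6), for $|\arg w|\le\omega_1$ and $0<\lambda|w|\le\lambda_0$,
$$|M(\rho-\lambda w)|\le M(\rho-c_1\lambda|w|).$$
Hence $M(\rho-\lambda w)/b(\lambda)$ is locally bounded in the open sector. By Vitali's theorem, it converges there to $\kappa w^{-\gamma}$. Since $M$ is non-decreasing on $[0,\rho)$, the ratio is also uniformly bounded for $1\le|w|\le\lambda_0/\lambda$.

Fix $\omega_2\in(\pi/2,\omega_1)$ and put $\lambda=\rho/j$. In Cauchy's formula, integrate along the circle $|z|=\rho+\eta$, indented at each point $\rho\zeta$ with $\zeta^q=1$. The indentation at $\rho$ is given by $z=\rho-\lambda w$, where $w$ runs along the rays $\arg w=\pm\omega_2$, $|w|\ge1$, joined by the arc $|w|=1$, $|\arg w|\le\omega_2$. The other indentations are its rotations. By Proposition 2.4, the contour and its interior lie in $\Omega$ if $\eta>0$ is small.

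The circular part contributes $O((\rho+\eta)^{-j})$, which is negligible. By symmetry, the $q$ indentations contribute equally. With the Hankel orientation, the one at $\rho$ gives
$$\frac1{j\rho^{\,j}}\cdot\frac1{2\pi i}\int M(\rho-\lambda w)\Big(1-\frac wj\Big)^{-j-1}dw.$$
On the rays, $|1-w/j|^{-j-1}\le e^{-c_2|w|}$ for a constant $c_2>0$. The claim follows from dominated convergence and Hankel's formula $\frac1{2\pi i}\int w^{-\gamma}e^wdw=1/\Gamma(\gamma)$. ∎

*Proof of Theorem 1.1.* Lemma 2.2 shows that (a) implies (b). Together with Lemma 2.1, it also proves the last sentence of the theorem. Moreover, (d) with $m=3$ gives (a).

Assume (b). Then $\theta\in\Theta$ by Lemma 2.1. Put $B_c=\phi^{(c)}(\tau)F^{c-1}$, so that
$$B_0=1,\qquad B_{c+1}=B_c'-(c-1)AB_c.$$
The convergence in (2.5) is locally uniform, so it may be differentiated. This gives $\lambda A(\rho-\lambda w)\to\theta/w$ and, by induction,
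$$\lambda^cB_c(\rho-\lambda w)\to\beta_cw^{-c},\qquad\beta_c=\prod_{i=0}^{c-1}\big(\theta+i(1-\theta)\big).$$
The out-degrees of $U$ in (2.2) sum to $m-1$. Hence the product in (2.2) equals $F\prod_vB_{c_v}$. Apply Lemma 2.5 with
$$b(\lambda)=\lambda^{1-m}F(\rho-\lambda),\qquad\gamma=\theta+m-1,\qquad\kappa=\prod_v\beta_{c_v}.$$
We find that (2.2) equals
$$\Big(\frac{q\prod_v\beta_{c_v}}{\Gamma(\theta+m-1)}+o(1)\Big)\frac{(n-1)!\,F(\rho-\rho/n)}{n\,\rho^{\,n-1}}.$$

For $m=1$, this is (1.2), because $x_n=\tau(\rho-\rho/n)$. By (2.5), this implies (c). For general $m$, we divide by $\tau_n$ and obtain the limit
$$\frac{\prod_v\beta_{c_v}}{\theta(\theta+1)\cdots(\theta+m-2)}.$$
This is the probability of $U$ under (1.1), which proves (d).

Finally, assume (c). Then $F$ has radius $\rho$. Karamata's theorem for power series [6, Section 1.7] gives, for $i=0,1,2$,
$$F^{(i)}(\rho-\lambda)\sim\kappa_0\,\Gamma(\theta+i)\,\lambda^{-\theta-i}\,\ell(1/\lambda),$$
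with $\kappa_0>0$ independent of $i$. Hence $F(\rho-)=\infty$ and $A'/A^2=FF''/F'^2-1\to1/\theta$. By (2.1), this is (b). ∎

## 3 Detection Probabilities

We now prove parts (a) and (b) of Theorem 1.2.

The branches of $T_n$ partition the set $\{2,\dots,n\}$. A given partition with block sizes $j_1,\dots,j_l$ has probability $l!\,\phi_l\,\tau_{j_1}\cdots\tau_{j_l}/\tau_n$. So this random partition is exchangeable.

We use two standard facts; see [15, Chapters 2 and 3].

- If exchangeable partitions of growing finite sets have restrictions to every fixed set converging to those of an infinite exchangeable partition, then their ranked relative block sizes converge coordinatewise in distribution to its ranked frequencies. This is Kingman's continuity theorem.

- The Chinese restaurant process with parameters $(1-\theta,\theta)$ has ranked frequencies $P_1\ge P_2\ge\cdots$ with law $\mathrm{PD}(1-\theta,\theta)$. They sum to one, and the positive ones are almost surely distinct. A size-biased pick $X$ from them has density $\theta x^{\theta-1}$ on $(0,1)$.

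Under (1.1), the next node joins a given branch of size $j$ with probability proportional to
$$j\theta+(1-\theta)(j-1)=j-(1-\theta).$$
If there are $l$ branches, it opens a new one with probability proportional to $\theta+l(1-\theta)$. This is the Chinese restaurant process above. So statement (d) of Theorem 1.1 gives the convergence of the branch sizes.

Since $X$ has no atoms, $P(P_1=1/2)=0$. At most one frequency exceeds $1/2$. Consequently,
$$\lim_{n\to\infty}P(C_n)=1-E\big[X^{-1};X>1/2\big]=1-\theta\int_{1/2}^1x^{\theta-2}dx=k_\theta.$$
This proves part (a).

For part (b), note that $1-p_n$ is the probability that nodes $2$ and $3$ lie in the same branch. Given that some branch has size at least $n/2$, this probability is at least $1/4$ by exchangeability. Hence $1-P(C_n)\le4(1-p_n)$, which proves part (b).

## 4 Arbitrary Simple Families

In this section, we prove Theorem 1.5. We treat its two models together. For a simple family, put
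$$\alpha_n=\phi_1\tau_{n-1}/\tau_n.$$
For prescribed out-degrees different from $1$, put $\alpha_n=0$. In both models, the probability of a tree depends only on its multiset of out-degrees.

Let $d_i$ be the out-degree of node $i$, and put
$$s_i=1+\sum_{l\le i}(d_l-1),\qquad s_0=1.$$
Think of each node as bringing $d_i$ ordered slots for its children. Then $s_i$ slots are free after the first $i$ nodes have been placed. So the number of increasing trees with degree word $d_1\cdots d_n$ is
$$\prod_{i=1}^{n-1}\max(s_i,0),\tag{4.1}$$
provided that $s_n=0$. This slot construction is classical; see, e.g., [5, Construction 4.1].

The key estimate concerns the event $Q_m$ that the root has exactly one child among the nodes $2,\dots,m$.

**Lemma 4.1.** *Let $2\le m<n$. Condition on the multiset $\{d_1,\dots,d_m\}$ and on $d_{m+1},\dots,d_n$. Then the probability of $Q_m$ is at most*
$$\frac1{m-1}\Big(1+\frac m{s_m}\Big).$$

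*Proof.* Regard the given out-degrees as $m$ distinguishable letters with values $e_1,\dots,e_m$ and mean $\bar e$. Let $N$ be the number of ways to order the letters and to place the first $m$ nodes in their slots. That is,
$$N=\sum_{\text{orders}}\ \prod_{i=1}^{m-1}\max(s_i,0).$$
All these configurations are equally likely, since they have the same number of completions. Let $N_i$ be the corresponding number for the $m-1$ letters other than $e_i$.

A configuration in $Q_m$ consists of a letter $e_i$ for the root, one of its $e_i$ slots, and a configuration of the other letters. So there are $\sum_ie_iN_i$ of them. On the other hand, decomposing according to the last letter gives
$$N\ge\sum_i(s_m+1-e_i)N_i.$$

The number of configurations is a symmetric function of the letters, and it is non-decreasing in each of them. Hence $e_i\ge e_j$ implies $N_i\le N_j$. By Chebyshev's sum inequality, $\sum_ie_iN_i\le\bar e\sum_iN_i$. Therefore,
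$$\frac{\sum_ie_iN_i}{N}\le\frac{\bar e}{s_m+1-\bar e}.$$
Since $\bar e=1+(s_m-1)/m$, the numerator is at most $(s_m+m)/m$ and the denominator is at least $s_m(m-1)/m$. ∎

Next, we show that $s_m$ is rarely small. In a simple family with $\phi_1>0$, deleting a letter $1$ from the degree word and using (4.1) gives
$$P_n(d_i=1,\ s_{i-1}=s)=\alpha_n\,s\,P_{n-1}(s_{i-1}=s)\qquad(1\le i<n).\tag{4.2}$$
Here, the index of $P$ indicates the size of the tree.

**Lemma 4.2.** *For $2\le m\le n/32$,*
$$P(s_m<m/5)\le2^{-2m/5}+e^{-n/128}+2m^2\alpha_n.$$

*Proof.* Suppose that $s_m<m/5$. Since $s_i$ decreases by at most one per step, we have $s_i\le2m$ for all $i\le m$. By (4.2), the probability that, in addition, $d_i=1$ for some $i\le m$ is at most $2m^2\alpha_n$.

Now suppose that none of the first $m$ nodes has out-degree one. Their out-degrees sum to less than $6m/5$. So fewer than $3m/5$ of them are internal, and more than $2m/5$ are leaves. Take the longest initial segment of the internal nodes, in label order, whose out-degrees sum to less than $6m/5$. Let $\mathcal L$ be the set of their leaf children. Then $|\mathcal L|<6m/5$, and $\mathcal L$ contains all leaves among the first $m$ nodes.

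Draw $n$ independent uniform points in $(0,1)$, independently of the tree, and give node $i$ the $i$-th smallest as its *time*. Given the unlabeled ordered tree, the vector of times is uniform among all vectors that increase away from the root.

Condition also on the times of the internal nodes, which determines $\mathcal L$. The times of the leaves are then independent, and each is uniform between the time of its parent and $1$. So each is at most $1/16$ with probability at most $1/16$. The probability that this happens for more than $2m/5$ members of $\mathcal L$ is at most
$$2^{6m/5}\,16^{-2m/5}=2^{-2m/5}.$$
Finally, by Chernoff's bound, the time of node $m$ exceeds $1/16$ with probability at most $e^{-n/128}$. ∎

**Lemma 4.3.** *For every simple family, $\alpha_n\to0$.*

*Proof.* We may assume that $\phi_1>0$. Summing (4.2) over $i$ and $s$ gives
$$n\ge\alpha_nE_{n-1}[s_0+\dots+s_{n-2}].$$
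So it suffices to show that $\bar s=(s_0+\dots+s_{n-1})/n$ tends to infinity in probability.

Fix $M\ge1$. There are at most $4^n$ degree words. For those with $\bar s\le M$, the product (4.1) is at most $M^n$.

Consider a multiset of out-degrees with $L\ge3$ zeros and $u$ ones. Then $L+u>n/2$. For its non-increasing arrangement, (4.1) is at least
$$L^uL!\ge(L/e)^{n/2}.$$
So if $L\ge L_0:=e(8M)^2$, the conditional probability of $\bar s\le M$ given the multiset is at most $2^{-n}$.

In trees with fewer than $L_0$ leaves, all $d_i$ and $s_i$ are less than $L_0$. Their total weight is thus at most $c^n$ for a constant $c$. Choose $d\ge2$ with $\phi_d>0$, fix $j$, and put $L=1+j(d-1)$. The non-increasing word with $j$ letters $d$, $L$ zeros and otherwise ones shows that $\tau_n\ge c_j(\phi_1L)^n$ for large $n$, where $c_j>0$. Taking $j$ large, we see that trees with fewer than $L_0$ leaves have probability tending to zero. ∎

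Let $Y=n-\psi(\text{source})\ge1$ be the number of nodes outside a largest branch.

**Proposition 4.4.** *There is an absolute constant $C_0\ge128$ such that, for all real $y\ge1$,*
$$P(Y\le y)\le C_0\Big(\frac yn+\frac{n^2}{y^2}\,\alpha_n\Big).$$

*Proof.* We may assume that $y\le n/128$. Put $m=\lceil n/(64y)\rceil$, so that $2\le m\le n/(32y)$.

Given the unlabeled tree, the labels $2,\dots,n$ are distributed uniformly among the branches. If $Y\le y$, then $2,\dots,m$ all lie in the largest branch with probability at least
$$1-\frac{(m-1)(y-1)}{n-1}\ge\frac12.$$
In that case, $Q_m$ occurs. By Lemma 4.1,
$$P(Y\le y)\le2P(Q_m)\le\frac{12}{m-1}+2P(s_m<m/5).$$
Lemma 4.2 completes the proof. ∎

*Proof of Theorem 1.5.* Put $\delta=1/(4C_0)$. By Proposition 4.4 and Lemma 4.3, there is a $j_0$ with the following property: in a tree of size $j\ge j_0$, all branches have size at most $(1-\delta)j$ with probability at least $1/2$. For prescribed out-degrees different from $1$, we can take $j_0=1$.

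Put $y=4n/(\delta K)$. We may assume that $1\le y\le n$, since otherwise the bound is trivial. For part (b), we may also assume that $y\ge j_0$. Write $\sigma(v)$ for the size of the subtree of $v$, and call $v$ *big* if $\sigma(v)\ge y$.

Every node $v$ other than the source has $\psi(v)\ge n-\sigma(v)$. So if the source is not in $H_K$, there are $K$ nodes with $\sigma(v)\ge Y$. Consequently,
$$P(\text{source}\notin H_K)\le P(Y\le y)+P(\text{there are at least $K$ big nodes}).\tag{4.3}$$

We explore the big nodes one at a time, starting at the root. Exploring $v$ reveals the sizes of the subtrees of its children and, in the prescribed model, their multisets of out-degrees. Conditionally on what has been revealed, the subtree of each unexplored node is again a tree of the same model.

Let $\Pi$ be the sum of $2\sigma(v)/y-1$ over the big nodes that have been revealed but not explored. Initially $\Pi<2n/y$, and $\Pi$ is never negative. Consider the exploration of a node $v$.

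- If $v$ has no big child, or at least two, then $\Pi$ decreases by at least $1$.
- If $v$ has exactly one big child $u$, then $\Pi$ decreases by $2(\sigma(v)-\sigma(u))/y$. This is at least $2\delta$ if $\sigma(u)\le(1-\delta)\sigma(v)$.

So $\Pi$ never increases, and each step decreases it by at least $2\delta$ with conditional probability at least $1/2$. There can be at most $n/(\delta y)=K/4$ such steps. Hence the last term of (4.3) is at most
$$P\big(\mathrm{Bin}(K,1/2)\le K/4\big)\le e^{-K/16}.$$
With Proposition 4.4, we obtain
$$P(\text{source}\notin H_K)\le\frac{4C_0}{\delta K}+e^{-K/16}+C_0K^2\alpha_n.$$
The last term vanishes in (a) and tends to zero in (b). Finally, a simple family with $\phi_1=0$ is a mixture of the prescribed models in (a). ∎

## 5 A Family with Hubs of Two Sizes

We now prove Theorem 1.6. Fix $k\ge1$ and $D\ge2$, and put $B=40k(D+1)$. Let $\mathbf d(k,D)$ be the multiset of out-degrees with

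- one *large hub* of out-degree $B$,
- $k$ *small hubs* of out-degree $D$ and $k$ small hubs of out-degree $D+1$,

and otherwise only leaves. The size of the tree is $n=1+B+k(2D+1)\le42k(D+1)$.

**Lemma 5.1.** *For a uniformly random increasing tree with out-degrees $\mathbf d(4K,D)$, every estimator returning $K$ nodes misses the source with probability at least $c_0/K$. Here, $c_0>0$ is an absolute constant.*

*Proof.* Put $k=4K$. We proceed in three steps.

First, suppose that the letter $B$ is at position $j+1\ge2$ of the degree word, and exchange it with the preceding letter. This changes only $s_j$, from a value at most $2k(D+1)$ to a value at least $B$. By (4.1), position $j$ is therefore at least $20$ times as likely as position $j+1$. So the large hub is the root with probability at least $1/2$.

Second, condition on this event. By the hook length formula, an unlabeled ordered tree has probability proportional to $\prod_v1/\sigma(v)$. Let $Z$ be the number of small hubs that are not children of the root. Choose one of them, and exchange its subtree with a leaf child of the root. This does not decrease the probability of the tree.

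The operation can be done in at least $Z(B-2k)$ ways. A given tree arises from it in at most $2k\cdot2k(D+1)$ ways. Hence
$$E[Z]\le\frac{4k^2(D+1)}{B-2k}\le\frac k8.$$
Call a small hub a *star* if it is a child of the large hub and all its children are leaves. At most $2Z$ small hubs are not stars. So with unconditional probability at least $1/4$, the large hub is the root and there are at least $k/2$ stars of each of the two out-degrees.

Third, take such a tree and replace one star of out-degree $D+1$, together with its children, by a leaf. Attach the result below a new root which has $D$ further children, all of them leaves. The multiset of out-degrees is unchanged. The probability of the tree is multiplied by
$$\frac{D+2}{n-D-1}\ge\frac{D+1}n.$$
This operation can be done in at least $(k/2)(D+1)$ ways, and a given tree arises from it in at most $B$ ways. So the set $\mathcal E$ of resulting trees has probability at least
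$$\frac14\cdot\frac{k(D+1)}{2B}\cdot\frac{D+1}n\ge\frac1{13440\,k}.$$

On $\mathcal E$, the source is a neighbor of the large hub whose other neighbors are $D$ leaves. The same is true of at least $k/2=2K$ stars of out-degree $D$. All these nodes are equivalent under automorphisms of the unrooted tree. Given $\mathcal E$ and the observed tree, the source is uniformly distributed among them. So the estimator misses it with conditional probability at least $1/2$. ∎

*Proof of Theorem 1.6.* Let $(K_j)$ be a sequence that takes each positive integer value infinitely often, and put $k_j=4K_j$. We define the weights inductively, starting from $\phi_0=1$ and $n_0=1$.

At step $j$, choose $D=D_j>\max(2k_j,n_{j-1})$. Let $B$ and $n=n_j$ be the values belonging to $\mathbf d(k_j,D)$. For a large number $M$, set
$$\phi_D=M^D,\qquad\phi_{D+1}=M^{D+1},\qquad\phi_B=M^{2B}.$$
All weights not defined in this way are zero. Weights defined at later steps do not affect trees of size $n$.

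Since $n-1<2B$, a tree of size $n$ has at most one node of out-degree $B$. So the exponent of $M$ in its weight is at most $B+n-1$. Equality holds exactly when this node is present and all other internal nodes have out-degree $D$ or $D+1$.

If there are $a$ and $b$ such nodes, respectively, then $aD+b(D+1)=k_j(2D+1)$. This gives $b\equiv k_j\pmod D$ and $b<2k_j<D$, so $a=b=k_j$. Hence, for $M$ large enough, $T_n$ has out-degrees $\mathbf d(k_j,D)$ with probability at least $1/2$. Given this event, it is uniformly distributed. Lemma 5.1 now gives the theorem with $c=c_0/2$. ∎

## 6 The Unordered Rumor Center

It remains to prove part (c) of Theorem 1.2. We will show that the symmetric difference of $C_n$ and $C_n^*$ has probability tending to zero.

Let $v$ and $u$ be adjacent nodes, and let $j$ be the size of the component of $\Gamma-v$ containing $u$. Let $m^v_u$ be the number of components of $\Gamma-v$ that are isomorphic to this one, each being rooted at its neighbor of $v$. As shown in [13, Section 5],
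$$\frac{S(u,\Gamma)}{S(v,\Gamma)}=\frac{m^v_u\,j}{m^u_v\,(n-j)}.\tag{6.1}$$
Fix $\delta>0$.

Suppose first that $C_n$ occurs, and let $u$ be a child of $v$. Then $j<n/2$, so $m^u_v=1$. If $v$ is not the source, then $m^v_uj<\sigma(v)<n/2$, and (6.1) is less than one. Thus $C_n^*$ occurs unless $(m^v_u+1)j\ge n$ for the source $v$ and one of its children $u$.

In the exceptional case, $m^v_u\ge2$, and the branches outside this isomorphism class have total size less than $j$. So either two branches have the same size, at least $\delta n$, or all branches are smaller than $\delta n$. By Section 3, the first event has probability tending to zero. The second has limiting probability at most $P(P_1\le\delta)$.

Suppose next that $C_n$ fails. Then the source $v$ has a child $u$ with $j\ge n/2$, and $m^v_u=1$. By (6.1), the source can maximize $S$ only if $j=n/2$ or $m^u_v\ge2$. The event $j=n/2$ has probability tending to zero, and the event $n-j\le\delta n$ has limiting probability at most $P(P_1\ge1-\delta)$.

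In the remaining case, $u$ has a child whose subtree has size exactly $n-j>\delta n$. Given $j$, the subtree of $u$ is distributed as $T_j$. The probability that $T_j$ has a branch of a specified size larger than $\delta j$ tends to zero, uniformly in that size. Otherwise, along a subsequence, we would find some fixed $x>0$ which is one of the frequencies $P_i$ with positive probability. This is impossible, because $X$ has a density.

Altogether,
$$\limsup_{n\to\infty}P(C_n\,\triangle\,C_n^*)\le P(P_1\le\delta)+P(P_1\ge1-\delta).$$
Since $0<P_1<1$ almost surely, the right-hand side tends to zero as $\delta\to0$. This proves part (c) of Theorem 1.2. ∎
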